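# Anchor Layouts in a Ball for Equal-Width Set-Membership Multilateration: Exact Planar Optimum and the Cost of Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far geometry-only guarantees for range-based localization can be improved. We consider $k$ anchors in a ball of radius $R$ in $\mathbb R^n$, with squared ranges known within intervals of a common width $w$. The best diameter that can be guaranteed before measuring is written $\eta_k\,w/(2R)$. The scatter-matrix diameter bound of [1] never certifies a factor below $\sqrt n$. Our first result determines $\eta_k$ in the plane for every even $k\ge4$, the odd case being known. This proves two conjectures of Lassak on the widest polygons in a disk, and shows that for even $k$ no maximizer of the E- or D-score over the disk is optimal. Our second result concerns large $k$. In $\mathbb R^3$ we prove
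$$(\sqrt2-1)\pi-o(1)\le k(\eta_k-1)\le\pi/2+o(1),$$
whereas the best constant for centrally symmetric layouts is $4\pi/(3\sqrt3)$. The exact three-dimensional constant is left open. In every fixed dimension $n\ge2$, central symmetry asymptotically increases the excess $\eta_k-1$ by a factor bounded away from one.

## I. Introduction

The accuracy of multilateration depends on where the anchors are. Under stochastic errors, layouts are usually judged by Fisher information, and regular polygons and polyhedra around the target are among the optimal ones [3], [4]. Under unknown-but-bounded errors, the object of interest is the set of positions compatible with the data.

Calafiore [2] encloses this set in a polyhedron $\mathcal X_d$ and in a smaller convex set $\mathcal X$. In [1] he bounds their size through the centered scatter matrix $S(A)$ of the anchors. He proposes to select anchors by maximizing the E-score $\lambda_{\min}(S(A))$ or the D-score $\det S(A)$, recommending the former against worst-direction ambiguity. What is the best offline guarantee that any $k$ anchors in a given ball can provide, and do these scores find it?

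For intervals of equal width, the question reduces to maximizing the minimal width of a polytope with $k$ vertices in a ball. This problem goes back to Gritzmann and Lassak [5], and the closest work is by Lassak [6]. He showed that the regular polygon is optimal for odd $k$. For $k=4,6,8$ he found polygons wider than the regular ones, and he conjectured that those for $k=4,6$ are optimal. We know of no earlier proof of these conjectures. In higher dimension he gave a construction from antipodal coverings of the sphere, and asked whether it can be improved for centrally symmetric bodies, among which the ball is the extremal case.

Under the equal-width model, the contributions are:

1. the exact planar optimum for every even $k\ge4$, which no maximizer of either score attains;
2. a lower bound for all layouts in $\mathbb R^3$, and a checkerboard layout whose excess $\eta-1$ is asymptotically within 21% of it;
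3. a proof that antipodal coverings are asymptotically suboptimal in every fixed dimension, which answers Lassak's question for large $k$.

## II. Set-membership localization problem

Let $n\ge2$. A *layout* is a list $A=[a^{(1)}\cdots a^{(k)}]$ of $k\ge n+1$ anchors in $\mathbb R^n$, with repetitions allowed. The data are intervals $[\xi_i^-,\xi_i^+]\subset[0,\infty)$, and throughout the paper
$$\xi_i^+-\xi_i^-=w>0,\qquad i=1,\dots,k.$$
The feasible set and the polyhedron of [1], [2] can be written as
$$\mathcal X_{\rm true}=\{x:\ \xi_i^-\le\|x-a^{(i)}\|^2\le\xi_i^+\ \ \forall i\},$$
$$\mathcal X_d=\{x:\ \exists t\in\mathbb R,\ \ \xi_i^-\le\|x-a^{(i)}\|^2+t\le\xi_i^+\ \ \forall i\}.$$
The localization set is $\mathcal X=\mathcal X_d\cap\mathcal H$, where $\mathcal H$ is the intersection of the balls $\|x-a^{(i)}\|^2\le\xi_i^+$. Thus $\mathcal X_{\rm true}\subseteq\mathcal X\subseteq\mathcal X_d$. Define
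$$\operatorname{width}_v(A)\doteq\max_i v^\top a^{(i)}-\min_i v^\top a^{(i)},\qquad W(A)\doteq\min_{\|v\|=1}\operatorname{width}_v(A).$$
The next statement follows from the usual two-point argument of optimal recovery [7].

**Proposition 1.** *Assume $W(A)>0$. The largest diameter over all data is the same for $\mathcal X_{\rm true}$, $\mathcal X$ and $\mathcal X_d$, and equals $w/W(A)$.*

*Proof.* Write $W=W(A)$. If $x_1,x_2\in\mathcal X_d$, subtracting their constraints shows that the numbers $2(x_1-x_2)^\top a^{(i)}$ lie in an interval of length $2w$. Hence $\|x_1-x_2\|W\le w$.

Conversely, choose a unit vector $v$ and a point $c$ with $|v^\top(a^{(i)}-c)|\le W/2$ for all $i$. The squared distances from $a^{(i)}$ to the two points $c\pm\frac{w}{2W}v$ differ by $\frac{2w}{W}|v^\top(a^{(i)}-c)|\le w$. If $\xi_i^-$ is the smaller of the two, then both points belong to $\mathcal X_{\rm true}$. ∎

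From now on the anchors lie in a ball of radius $R$, which we rescale to the unit ball. Define
$$\eta(A)\doteq\frac2{W(A)},\qquad W_k\doteq\max_AW(A),\qquad\eta_k\doteq\frac2{W_k}.$$
In the original units, the worst-case diameter of a layout is $\eta(A)\,w/(2R)$. No offline choice of $k$ anchors from a pool in the ball, combined with any certificate, can therefore guarantee less than $\eta_k\,w/(2R)$.

Let $\bar a$ be the centroid and $S(A)=\sum_i(a^{(i)}-\bar a)(a^{(i)}-\bar a)^\top$. Corollary 1 of [1] reads
$$\eta(A)\le\sqrt{k/\lambda_{\min}(S(A))}.\tag{1}$$
Since $\operatorname{tr}S(A)=\sum_i\|a^{(i)}\|^2-k\|\bar a\|^2\le k$, the right side is at least $\sqrt n$. In the plane, both scores are maximal exactly when $S(A)=\frac k2I$, as happens for the regular polygon. All maximizers thus lie on the unit circle and have $\bar a=0$.

**Remark 1 (Anchors on the Sphere).** Suppose $W(A)>0$. Take an interior point of the convex hull that is not an anchor, and move each anchor along the ray from that point until it reaches the unit sphere. The point stays in the hull, so the hull can only grow. Repeated anchors can then be replaced by new ones. To bound $W_k$ from above, it suffices to consider $k$ distinct points on the sphere.

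## III. Optimal layouts in the plane

Let $n=2$. For odd $k$, Proposition 2 of [6] gives $W_k=1+\cos(\pi/k)$, attained by the regular polygon.

For even $k\ge4$, define $\alpha,\beta>0$ by
$$(k-2)\alpha+k\beta=\pi,\qquad k\tan\alpha=(k-2)\tan\beta.\tag{2}$$
On the segment defined by the first equation, $k\tan\alpha-(k-2)\tan\beta$ increases with $\alpha$ and changes sign. So the solution is unique, and $\alpha<\beta<\pi/k$. It is also the unique maximizer of the strictly concave function $\ln\cos\alpha+\ln\cos\beta$ on that segment. Comparison with the point $\alpha=\beta=\pi/(2k-2)$ gives
$$2\cos\alpha\cos\beta>W_{k-1}.\tag{3}$$

**Proposition 2.** *Let $n=2$ and let $k\ge4$ be even. Then*
$$W_k=2\cos\alpha\cos\beta,\qquad\eta_k=\frac1{\cos\alpha\cos\beta}.$$
*A layout on the unit circle is optimal if and only if, up to rotation, its polar angles are*
$$2j(\alpha+\beta)\quad\big(j\in\mathbb Z,\ |j|\le\tfrac k2-1\big)\qquad\text{and}\qquad\pi+\zeta,\tag{4}$$
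*for some $\zeta$ with $|\zeta|\le2\alpha$.*

*Proof.* We use the fact that the minimal width of a polygon is attained in a direction normal to a side, together with the rotating calipers sweep, see [8].

*Step 1: the layouts (4) attain the value.* On the unit circle, the point at angle $\theta$ has distance $2|\sin\frac{\theta-\theta'}2\sin\frac{\theta-\theta''}2|$ from the line through the points at angles $\theta'$ and $\theta''$. Put $g=2(\alpha+\beta)$ and $h=k/2-1$. By (2),
$$hg=\pi-2\beta,\qquad(h+1)g=\pi+2\alpha.$$
For $0\le j<h$, the anchor at $(j-h)g$ therefore has distance $2\cos\alpha\cos\beta$ from the line of the side $[jg,(j+1)g]$. The sides with $-h\le j<0$ are mirror images of these. The two remaining sides join $\pi+\zeta$ to $\pi\pm2\beta$. The anchor at angle $0$ has distance $2\cos\beta\cos(\zeta/2)\ge2\cos\alpha\cos\beta$ from each of their lines. Hence $W(A)\ge2\cos\alpha\cos\beta$.

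*Step 2: encoding an arbitrary layout.* By Remark 1, take $k$ distinct points on the circle, with increasing angles $\theta_i$ extended by $\theta_{i+k}=\theta_i+2\pi$. For a direction $\varphi$, let $\theta_p$ and $\theta_q$ be the angles nearest to $\varphi$ and to $\varphi+\pi$. The width in this direction is
$$\cos(\varphi-\theta_p)+\cos(\varphi+\pi-\theta_q).\tag{5}$$
Increase $\varphi$ by $\pi$, starting from a value without ties. The pair $(p,q)$ moves from $(p_0,q_0)$ to $(q_0,p_0+k)$ in $k$ unit steps, one for each side of the polygon. Simultaneous steps are performed one after the other.

Let $s_0,\dots,s_k$ be the successive values of $(\theta_q-\theta_p-\pi)/2$. Then $|s_t|<\pi/2$ and $s_k=-s_0$. Continuing the rotation exchanges the roles of $p$ and $q$, and extends the sequence by $s_{t+k}=-s_t$.

The increment $\delta_t=s_t-s_{t-1}$ is negative when $p$ advances and positive when $q$ advances. Its modulus is half the arc of the corresponding side, so
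$$\sum_{t=0}^{k-1}|\delta_t|=\pi.\tag{6}$$
At step $t$, the direction $\varphi$ is normal to that side. The two arguments in (5) are then $s_t-s_{t-1}$ and $s_t+s_{t-1}$, up to sign and order. Consequently
$$W(A)=\min_t\,2\cos s_{t-1}\cos s_t.\tag{7}$$

*Step 3: the parity obstruction.* Since $\delta_{t+k}=-\delta_t$ and $k$ is even, the signs of the increments cannot alternate. Shift the index so that $\delta_0$ and $\delta_1$ have the same sign. Then
$$|\delta_0|+|\delta_1|=|s_1-s_{-1}|\le|s_1|+|s_{k-1}|.$$
Using $|\delta_t|\le|s_{t-1}|+|s_t|$ for $2\le t\le k-1$ in (6), we obtain
$$\sum_{t=1}^{k-1}|s_t|\ge\frac\pi2.\tag{8}$$

*Step 4: a dual certificate.* Suppose $W(A)\ge2\cos\alpha\cos\beta$. Let $f=-\ln\cos$. Put $r_t=\beta$ for odd $t$ and $r_t=\alpha$ for even $t$, so that $\sum_{t=1}^{k-1}r_t=\pi/2$. By (7),
$$f(|s_t|)+f(|s_{t+1}|)\le f(r_t)+f(r_{t+1}),\qquad1\le t\le k-2.\tag{9}$$
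Define $\mu_t=t$ for even $t$ and $\mu_t=k-1-t$ for odd $t$. These weights are positive for $1\le t\le k-2$, and $\mu_0=\mu_{k-1}=0$. The sum $\mu_{t-1}+\mu_t$ equals $k-2$ for odd $t$ and $k$ for even $t$. By (2),
$$(\mu_{t-1}+\mu_t)f'(r_t)=k\tan\alpha,\qquad1\le t\le k-1.$$
Multiply (9) by $\mu_t$ and sum. Convexity of $f$ and (8) give
$$0\ge\sum_{t=1}^{k-1}(\mu_{t-1}+\mu_t)\big(f(|s_t|)-f(r_t)\big)\ge k\tan\alpha\,\Big(\sum_{t=1}^{k-1}|s_t|-\frac\pi2\Big)\ge0.$$
Strict convexity forces $|s_t|=r_t$ for $1\le t\le k-1$. Hence $W(A)\le2\cos s_1\cos s_2=2\cos\alpha\cos\beta$, which proves the formula for $W_k$.

*Step 5: the equality case.* An optimal layout on the circle has no repeated anchor, by (3), so Steps 2–4 apply to it. Equality in (8) gives $|\delta_t|=\alpha+\beta$ for $2\le t\le k-1$, and $s_{-1}=-s_1$. Thus $k-2$ sides have arc $2(\alpha+\beta)$.

The other two sides are adjacent, since steps $0$ and $1$ advance the same index. Their arcs are $2\beta\pm2s_0$. Finally, (7) requires $\cos s_0\cos\beta\ge\cos\alpha\cos\beta$, that is, $|s_0|\le\alpha$. This is (4) with $|\zeta|=2|s_0|$. ∎

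**Corollary 1.** *Let $n=2$ and let $k\ge4$ be even. Every layout that maximizes the E-score or the D-score over the unit disk has $\eta(A)>\eta_k$. For every sufficiently dense finite pool in the disk, both scores select a $k$-subset whose worst-case diameter exceeds that of the best $k$-subset.*

*Proof.* By (2), $(k-1)(\alpha+\beta)=\pi-(\beta-\alpha)$. The sum of the $k-1$ equally spaced unit vectors in (4) therefore has length
$$\sum_{|j|\le h}\cos jg=\frac{\sin(\beta-\alpha)}{\sin(\beta+\alpha)}=\frac{\tan\beta-\tan\alpha}{\tan\beta+\tan\alpha}=\frac1{k-1}.\tag{10}$$
One more unit vector cannot cancel this sum. So optimal layouts on the circle have $\bar a\ne0$, whereas score maximizers lie on the circle and have $\bar a=0$.

As the pools become dense, their best widths tend to $W_k$, and every limit of score-selected subsets is a score maximizer over the disk. Compactness and continuity of $W$ give the second claim. ∎

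**Remark 2 (Lassak's Conjectures).** Equation (10) gives $\cos g=-1/3$ for $k=4$ and $\cos g=(\sqrt{145}-5)/20$ for $k=6$. These are the quadrilateral and the hexagon conjectured to be optimal in [6], where the sliding vertex was also observed. For $k=8$ we get $W_8/2\approx0.95143$, the value found there by computer search.

## IV. Layouts in higher dimension

For anchors on the unit sphere, let $d_A(v)$ be the Euclidean distance from a unit vector $v$ to the nearest anchor. Since $v^\top a=1-\|v-a\|^2/2$,
$$\operatorname{width}_v(A)=2-\tfrac12\big(d_A(v)^2+d_A(-v)^2\big).\tag{11}$$
A gap in the layout is thus less harmful when an anchor lies opposite to it. *Symmetric* layouts, meaning those invariant under $a\mapsto-a$, cannot exploit this effect. Let $\eta_k^{\rm sym}$ be the least $\eta$ among symmetric layouts with at most $k$ anchors.

Let $N(\rho)$ be the least size of a subset $U$ of the sphere with $\max_vd_U(v)\le\rho$. We use the classical fact [9], [10] that
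$$N(\rho)\sim C_n\rho^{-(n-1)}\quad(\rho\to0),\qquad C_n>0,\quad C_2=\pi,\quad C_3=\frac{8\pi}{3\sqrt3}.$$
Define $\rho_k$ by $k=C_n\rho_k^{-(n-1)}$.

**Remark 3 (Gluing Two Coverings).** Suppose $d_{U_1},d_{U_2}\le\rho$ and $d_{U_1}^2+d_{U_2}^2\le r^2$ on the sphere. Fix a closed hemisphere. Take as anchors the points of $U_1$ within distance $\rho$ of it, and the antipodes of the points of $U_2$ within distance $\rho$ of it. By (11), $W\ge2-r^2/2$. Averaging over hemispheres shows that $(\frac12+O(\rho))(|U_1|+|U_2|)$ anchors suffice. If $U_1=U_2$, the layout is symmetric.

Conversely, a symmetric layout pushed radially to the sphere has $W=2-\max_vd_A(v)^2$. Together with Remark 3, this gives
$$\eta_k^{\rm sym}-1\sim\rho_k^2/2.\tag{12}$$
The right side is $\pi^2/(2k^2)$ for $n=2$ and $4\pi/(3\sqrt3\,k)$ for $n=3$.

### A. Three dimensions

**Proposition 3.** *For $n=3$, $\ \limsup_{k\to\infty}k(\eta_k-1)\le\pi/2$.*

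*Proof.* Color the points of $r\mathbb Z^2$ black and white in a checkerboard pattern. For $0\le y_2\le y_1\le r/2$,
$$\|y\|^2+\|y-(r,0)\|^2\le4y_1^2-2ry_1+r^2\le r^2.$$
By symmetry, every point of a grid square has a black and a white corner whose squared distances from it sum to at most $r^2$.

Fix $\varepsilon>0$. Divide a closed hemisphere into finitely many small spherical triangles. Each is the radial projection of a triangle in a tangent plane, and we may assume that these planar triangles have total area at most $2\pi(1+\varepsilon)$.

Lay a copy of the grid in each tangent plane, and keep the corners of the squares that meet its triangle. Place anchors at the radial projections of the black corners, and at the antipodes of the projections of the white corners. This uses at most $2\pi(1+\varepsilon)/r^2+O_\varepsilon(1/r)$ anchors.

Radial projection from a tangent plane does not increase distances. Hence $d_A(v)^2+d_A(-v)^2\le r^2$ on the hemisphere, and (11) gives $W(A)\ge2-r^2/2$. For large $k$ we may take $r^2=2\pi(1+2\varepsilon)/k$. Letting $k\to\infty$ and then $\varepsilon\to0$ proves the claim. ∎

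The next bound refines the triangle-counting method of Fejes Tóth [9]. The additional fact is that a large width forces two short edges at every vertex of the symmetrized hull.

**Proposition 4.** *For $n=3$ and every $k\ge4$,*
$$\eta_k^2\ln\eta_k\ge\frac{(\sqrt2-1)\pi}k.$$
*In particular, $\liminf_{k\to\infty}k(\eta_k-1)\ge(\sqrt2-1)\pi$.*

*Proof.* By Remark 1 and continuity, it suffices to prove the inequality for $\eta(A)$ when $W=W(A)>0$ and the $2k$ points $\pm a^{(i)}$ are distinct points of the sphere. Let $\Pi$ be their convex hull, and let $\sigma=2\ln(2/W)$.

For every unit vector $v$, the two largest values of $v^\top p$ over the vertices $p$ of $\Pi$ sum to at least $W$. Hence $\Pi$ contains the centered ball of radius $W/2$, so $W<2$ and the surface area of $\Pi$ is at least $\pi W^2$. Triangulate the facets by diagonals. This gives $4k-4$ triangles, each with squared circumradius at most $1-W^2/4\le\sigma$.

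*Step 1: every vertex $p$ has two edges whose half-lengths satisfy $h_1^2+h_2^2\le\sigma$.* Let $q_1$ be a nearest other vertex, at angular distance $\ell_1<\pi$. Move $v$ from $p$ along the great circle through $p$ and $q_1$, away from $q_1$. After an angle $t\le(\pi-\ell_1)/2$,
$$v^\top p=\cos t>\cos(t+\ell_1)=v^\top q_1.$$
These are the two largest values at $t=0$. They are not the two largest at $t=(\pi-\ell_1)/2$, where their sum is zero. Stop at the first $t$ for which a third vertex $q_2$ has $v^\top q_2=v^\top q_1$.

Now $p$ is the only vertex with a larger value than $q_1$ and $q_2$. Every nonmaximal vertex of a polytope has an improving edge, so $pq_1$ and $pq_2$ are edges. The angular distance $\ell_2$ from $p$ to $q_2$ is at most $2t+\ell_1\le\pi$. Therefore
$$W\le\cos t+\cos(t+\ell_1)=2\cos\tfrac{\ell_1}2\cos\big(t+\tfrac{\ell_1}2\big)\le2\cos\tfrac{\ell_1}2\cos\tfrac{\ell_2}2.$$
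With $h_i=\sin(\ell_i/2)$, this yields $W^2/4\le(1-h_1^2)(1-h_2^2)\le e^{-h_1^2-h_2^2}$, as claimed.

*Step 2: short sides reduce area.* Put
$$\kappa=\frac{3\sqrt3}4-\frac{1+\sqrt2}2\approx0.0919,\qquad x_\pm=\frac12\pm\sqrt2\,\kappa.$$
Let $\phi(x)$ be the function $\kappa-(x-\frac12)/\sqrt2$ truncated to the range $[0,2\kappa]$. It is nonincreasing, has breakpoints $x_\pm$, and satisfies $\phi(x)+\phi(1-x)=2\kappa$.

We claim that a triangle $T$ with circumradius at most $1$ and squared half-sides $x_1,x_2,x_3$ satisfies
$$\operatorname{area}(T)+\phi(x_1)+\phi(x_2)+\phi(x_3)\le\frac{3\sqrt3}4\approx1.299.\tag{13}$$
Call a side *short* if $x_i<x_+$. Only short sides have $\phi(x_i)>0$, and there are four cases.

- With no short side, (13) is the bound attained by the equilateral triangle.
- With one short side, $\operatorname{area}(T)\le\sqrt{x_1}\,(1+\sqrt{1-x_1})\le(x_1+\frac12)/\sqrt2+\frac12$. Adding $\phi(x_1)\le\kappa-(x_1-\frac12)/\sqrt2$ gives (13).
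- With two short sides, $\operatorname{area}(T)\le2\sqrt{x_1x_2}\le x_1+x_2$. Since $x+\phi(x)$ is increasing, the left side of (13) is at most $2x_+<1.27$.
- With three short sides, Weitzenböck's inequality gives $\operatorname{area}(T)\le(x_1+x_2+x_3)/\sqrt3$. On $[0,x_+]$ the function $x/\sqrt3+\phi(x)$ is largest at $x_-$, so the left side is at most $\sqrt3\,x_-+6\kappa<1.20$.

*Step 3: summation.* Rescale $\Pi$ by $\sigma^{-1/2}$ and sum (13) over all triangles. Each edge has two incident triangles and two endpoints, so the $\phi$-terms can be regrouped by vertices. By Step 1, each of the $2k$ vertices receives at least $2\kappa$. Thus
$$\frac{\pi W^2}\sigma\le(4k-4)\frac{3\sqrt3}4-4k\kappa\le2(1+\sqrt2)k.$$
Substituting $W=2/\eta(A)$ completes the proof. ∎

### B. Arbitrary dimension

Optimal coverings are not known for $n\ge4$, but they can be improved upon without knowing them. We use two copies of an optimal covering, rotated so that their deepest gaps rarely meet.

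**Proposition 5.** *For every fixed $n\ge2$,*
$$2^{-2/(n-1)}\le\liminf_{k\to\infty}\frac{\eta_k-1}{\eta_k^{\rm sym}-1}\le\limsup_{k\to\infty}\frac{\eta_k-1}{\eta_k^{\rm sym}-1}<1.$$

*Proof.* For any layout on the sphere, some unit vector has distance at least $(1-o(1))\rho_{2k}$ from all points $\pm a^{(i)}$. The first inequality follows from (11) and (12).

For $n=2$, the formula for odd $k$ and monotonicity in $k$ give $\eta_k-1\sim\pi^2/(4k^2)$, so the ratio tends to $1/2$. For $n=3$, Proposition 3 bounds the upper limit by $3\sqrt3/8$.

Now let $D=n-1\ge3$, let $0<\varepsilon\le1/3$, and let $\rho$ be small. Take a covering $U$ of radius $\rho$ and size $N=N(\rho)$. A cap of radius $3\rho$ can be covered by $M=M(n)$ caps of radius $\rho$. By minimality, every cap of radius $2\rho$ therefore contains at most $M$ points of $U$.

Let $Z$ be the set of unit outer normals to the facets of $\operatorname{conv}U$. The vertices of a facet lie within $\rho$ of its normal, hence within $2\rho$ of each other. It follows that $|Z|\le2^MN$.

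Call a unit vector $v$ *deep* for $U$ if $d_U(v)^2>(1-\varepsilon)\rho^2$. Let $v$ be deep, and let $p\in U$ be nearest to it. Then $v=y/\|y\|$, where $y=\sum_i\nu_iz_i$ is a convex combination of the normals of the facets through $p$. Since $z_i^\top p\ge1-\rho^2/2$,
$$\|y\|=\frac{y^\top p}{v^\top p}\ge\frac{1-\rho^2/2}{1-(1-\varepsilon)\rho^2/2}\ge1-\varepsilon\rho^2.$$
Consequently $\sum_i\nu_i\|z_i-v\|^2=2-2\|y\|\le2\varepsilon\rho^2$. Every deep vector is thus within $\sqrt{2\varepsilon}\,\rho$ of $Z$.

For a uniformly random rotation $\Theta$, consider the pairs $(z,z')\in Z\times\Theta Z$ with $\|z-z'\|\le2\sqrt{2\varepsilon}\,\rho$. Their expected number is $O(|Z|^2\varepsilon^{D/2}\rho^D)$, which is at most $K\varepsilon^{D/2}N$ for some $K=K(n)>0$. Fix a rotation with at most that many pairs. Let $U_1$ consist of $U$ and the first members of these pairs, and let $U_2=\Theta U$. Then
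$$d_{U_1}(v)^2+d_{U_2}(v)^2\le(2-\varepsilon)\rho^2\qquad\text{for all }v.$$
This is immediate unless $v$ is deep for both $U$ and $\Theta U$. In that case $v$ is close to an added point, and $d_{U_1}(v)^2\le2\varepsilon\rho^2\le(1-\varepsilon)\rho^2$.

Remark 3 now gives a layout with at most $(1+K\varepsilon^{D/2}+O(\rho))N$ anchors and $2-W\le(1-\varepsilon/2)\rho^2$. Choose $\rho=(1+K\varepsilon^{D/2})\rho_k$. For large $k$ the layout has at most $k$ anchors, so by (12) the upper limit is at most
$$(1-\varepsilon/2)(1+K\varepsilon^{D/2})^2.$$
Since $D\ge3$, this is less than $1$ for small $\varepsilon$. ∎

## V. Design perspective and practical implications

Table I evaluates the planar formulas.

**Table I.** Worst-case diameter in the plane, in units of $w/(2R)$.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| Best value of the bound (1) | 1.414 | 1.414 | 1.414 | 1.414 | 1.414 | 1.414 |
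| Regular polygon | 1.333 | 1.414 | 1.106 | 1.155 | 1.052 | 1.082 |
| Optimum $\eta_k$ | 1.333 | 1.299 | 1.106 | 1.101 | 1.052 | 1.051 |

The experiments of [1] use $k=4$. Four unit vectors with zero sum form two antipodal pairs, so the square is the only score maximizer over the disk. Its guarantee $\sqrt2$ is worse than the value $4/3$ obtained with three anchors, while the optimum is $3\sqrt3/4$. This does not contradict those experiments, which measure box area at a given target for small random pools.

For large budgets, symmetric layouts need asymptotically $\sqrt2$ times as many anchors as optimal ones for the same guarantee in the plane. In $\mathbb R^3$ the factor is at least $8/(3\sqrt3)\approx1.54$. These savings concern the approach to the floor $w/(2R)$, which both kinds of layout reach in the limit.

## VI. Conclusions

For squared-range intervals of equal width and anchors in a disk, the best offline diameter guarantee is now known for every $k\ge3$. For even $k$ it is attained by $k-1$ equally spaced anchors on an arc and one sliding anchor, and it is missed by all maximizers of the E- and D-scores. In every fixed dimension, central symmetry is asymptotically suboptimal.

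In $\mathbb R^3$ our bounds on $k(\eta_k-1)$ are asymptotically $(\sqrt2-1)\pi\approx1.301$ and $\pi/2\approx1.571$. We have not determined whether the checkerboard layout is asymptotically optimal. Unequal or range-dependent interval widths are not covered by these results.
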